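# The Memory Cost of Associative Recall from Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory stores $N$ key–value pairs and must return a value when shown a corrupted copy of its key. Capacities are known for many particular architectures. We determine the least number of bits needed by *any* architecture, for Gaussian keys of polynomial dimension $d$, binary values, and queries with a fixed correlation $\rho$ to their keys. When $d^{r-1}\ll N\ll d^r$, the cost per pair converges to an explicit function of $\rho^r$ and the target accuracy, of order $\rho^{-2r}$. Earlier arguments give a lower bound of order $\rho^{-2}$ in every dimension. Polynomial threshold functions of degree $r$ attain the optimum, including its leading constant. We also show that $O(N)$ bits suffice if and only if $d=N^{\Omega(1)}$, and that in logarithmic dimension a key–value cache is optimal up to a constant factor. The proofs treat the memory as a one-way message and relate its length to the first tensor power at which nearly orthogonal keys behave like orthonormal vectors.

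## 1 Introduction

Recalling a stored association from an imperfect cue is a basic function of neural networks. A trained classifier does this from its weights, a recurrent model from its hidden state, and a Transformer from its key–value cache. With exact cues the cost is well understood. Storing $N$ binary values takes $\Omega(N)$ bits [1, 2], and hashing achieves $O(N)$ bits without storing the keys [3]. Hashing fails once the cue is perturbed. How much must a model store in order to tolerate noise?

Most work on this question fixes an architecture, such as a perceptron or a higher-order Hopfield network, and computes its capacity [4, 5, 6]. That leaves open whether another design could do much better. For binary values, the architecture-free arguments we know of give a lower bound of order $N/\rho^2$, where $\rho$ is the correlation between query and key [12, 13, 14]. A linear classifier matches this when the key dimension $d$ is much larger than $N$. To our knowledge, the optimum was unknown in the usual situation where $N$ is much larger than $d$.

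**Our Contributions.** Our lower bounds allow arbitrary procedures for writing and reading the memory.

**(i) Polynomial dimension.** For $d^{r-1}\ll N\ll d^r$, we find the optimal size up to a factor $1+o(1)$ (Theorem 1). It has order $N/\rho^{2r}$. The cost per pair is therefore a step function of $\log N/\log d$ that grows exponentially with the number of steps.

**(ii) An optimal architecture.** The optimum is attained by storing the sign of one polynomial of degree $r$ (Theorem 2). Depth and nonlinear updates cannot improve even the leading constant (Theorem 4).

**(iii) Low dimension.** Linear size is impossible when $d=N^{o(1)}$ (Corollary 7). When $d$ is a large enough constant multiple of $\rho^{-2}\log N$, the optimal size is $\Theta(Nd)$, although the values contain only $N$ bits (Theorem 6).

**Our Techniques.** We adopt the communication viewpoint that Bhattamishra, Hahn, Blunsom and Kanade [1] used to separate Transformers from recurrent models. Their constructions, like ours, use nearly orthogonal vectors as addresses. Their recurrent lower bounds view the hidden state as a message from a party holding the context to a party holding the query.

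We show that the geometry of the addresses determines the length of that message. The degree-$r$ monomial features of $N\ll d^r$ random keys are close to an orthonormal system, so each pair can be encoded along its own direction. Passing to these features lowers the correlation from $\rho$ to $\rho^r$.

The main work is to show that every decoder suffers this loss. Under noise, any decoder is close to a function of boundedly many, nearly Gaussian, polynomial features. Features of degree below $r$ have too few parameters to fit $N$ random values. All remaining features have correlation at most $\rho^r$, and Borell's inequality identifies their best use.

### 1.1 Related Work

**Capacity of particular architectures.** Classical results treat perceptrons [4] and networks with higher-order interactions [5, 6]. Exponential interactions lead to attention [7]. Sharp thresholds for linear associative memories were recently studied in [8, 9]. Steps at integer powers of $d$ also occur in the test error of kernel methods [10], where they reflect the restricted model class. The steps found here hold for all models of a given size.

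**Architecture-free bounds.** Communication complexity [1, 2] and rate–distortion theory [17] give linear bounds for exact queries. In closely related noisy problems, strong data processing gives order $\rho^{-2}$ bits per example [12, 13]. Bubeck and Sellke [14] combine concentration with random labels to bound the size of Lipschitz interpolators, and our Lemma 1 follows that pattern. Brown et al. [11] prove an $\Omega(Nd)$ bound for Boolean keys with $\rho^2d\approx2\ln N$ when the decoder must name the key. Their proof relies on its having $N$ possible answers. Work on pattern recognition rates [16] and nearest neighbor sketches [15] also requires an index as the answer. Our decoder returns one bit and need not identify any key.

**Gaussian polynomials.** The decomposition of polynomials into nearly Gaussian features is due to De and Servedio [18]. De, Mossel and Neeman [19] applied it to noise stability. Lemma 2 is a qualitative version of their decomposition, which we prove for completeness. Our contribution is to split the features at the degree determined by $N$ and derive an exact storage bound.

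## 2 Definitions

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ the standard normal distribution function. Functions are measurable, and their expectations and norms are taken under Gaussian measure. Information is measured in nats.

**Noise.** For independent $x,\xi\sim\gamma_d$, we call $x$ and $z=\rho x+\sqrt{1-\rho^2}\,\xi$ *$\rho$-correlated*. The noise operator is $T_\rho f(x)=\mathbb E[f(z)\mid x]$.

**Memories.** A memory of *size* $B$ maps a dataset $S$ to a string $M\in\{0,1\}^B$. Each string $m$ specifies a decoder $f_m:\mathbb R^d\to[-1,1]$, whose output is the mean of a prediction in $\{-1,1\}$. Both maps are arbitrary. As observed in [1], a recurrent model that reads the data before the query has this form, with $M$ its hidden state. So does a learning algorithm whose output fits in $B$ bits.

**Rademacher complexity.** For independent $x_j\sim\gamma_d$ and uniform signs $y_j$, write
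$$R_N(\mathcal F)=\mathbb E\sup_{\varphi\in\mathcal F}\frac1N\sum_{j=1}^N y_j\varphi(x_j).$$

## 3 Noisy Recall Task

**Task Description.** The dataset $S$ consists of independent keys $x_1,\dots,x_N\sim\gamma_d$ and independent uniform values $y_1,\dots,y_N\in\{-1,1\}$. After $M$ is written, an index $J$ is drawn uniformly and kept hidden. The query $z$ is a $\rho$-correlated copy of $x_J$, and the correct answer is $y_J$.

The *advantage* of the memory is $\mathbb E[y_Jf_M(z)]$, so advantage $\alpha$ means accuracy $(1+\alpha)/2$. Let $B^*=B^*(N,d,\rho,\alpha)$ be the least size that achieves advantage at least $\alpha$, or $\infty$ if none does. Shared randomness does not change $B^*$, since it can be fixed without lowering the advantage.

To state the answer, let $g\sim\gamma_1$ and, for $\sigma\in(0,1)$, define
$$u_\sigma(t)=T_\sigma\mathrm{sgn}(t)=2\Phi\Big(\frac{\sigma t}{\sqrt{1-\sigma^2}}\Big)-1,$$
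$$\Lambda_\sigma(\lambda)=\ln\mathbb E\,e^{\lambda u_\sigma(g)},\qquad C(\sigma,\alpha)=\sup_{\lambda>0}\big(\lambda\alpha-\Lambda_\sigma(\lambda)\big).$$

**Theorem 1.** *Fix $\rho,\alpha\in(0,1)$ and an integer $r\ge1$. If $N/d^{r-1}\to\infty$ and $N/d^r\to0$, then*
$$\frac{B^*}{N}\longrightarrow\frac{C(\rho^r,\alpha)}{\ln2}.$$

Appendix B shows that
$$\frac{\pi\alpha^2}{4}\cdot\frac{1-\sigma^2}{\sigma^2}\ \le\ C(\sigma,\alpha)\ \le\ \frac{\Phi^{-1}\big(\frac{1+\alpha}2\big)^2}{2\sigma^2}.\tag{1}$$
For example, take $\rho=1/2$ and 90% accuracy. The limiting cost is between 2 and 5 bits per pair when $r=1$, and between 45 and 76 bits per pair when $r=3$.

Theorem 1 combines the following construction with Theorem 4.

**Theorem 2.** *Fix $\rho,\alpha,r$ as above. If $N\to\infty$ and $N/d^r\to0$, some memory of size $(C(\rho^r,\alpha)/\ln2+o(1))N$ has advantage at least $\alpha$. Each of its decoders is the sign of a polynomial of degree $r$.*

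*Proof Sketch.* The normalized degree-$r$ feature vectors of the keys are close, on average, to orthonormal vectors $e_1,\dots,e_N$. Start with a Gaussian coefficient vector and bias its coordinate along $e_j$ towards $y_j$. At a query near $x_j$, the polynomial is approximately $\rho^r$ times this coordinate plus independent Gaussian noise. An exponential tilt achieves advantage $\alpha$ at relative entropy $C(\rho^r,\alpha)$ per coordinate. Rejection sampling from a shared codebook turns relative entropy into message length. The full proof is in Appendix C. ∎

**Discussion.** Raising the key dimension from $N^{0.51}$ to $N^{0.99}$ saves nothing to leading order. Raising it to $N^{1.01}$ saves a factor of order $\rho^{-2}$. This behavior is a property of the task, since Theorem 1 optimizes over all memories.

## 4 Lower Bounds for Arbitrary Memories

We first give a bound on one-way messages. It allows us to subtract from each smoothed decoder a function drawn from a class that cannot fit random values.

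**Lemma 1.** *Let $\mathcal F$ be a class of functions $\mathbb R^d\to[-1,1]$, and let $\lambda>0$. Suppose that for every $f:\mathbb R^d\to[-1,1]$ there is $\varphi\in\mathcal F$ with*
$$\ln\mathbb E\cosh\big(\lambda(T_\rho f-\varphi)\big)\le\Lambda.$$
*Then every memory with advantage at least $\alpha$ satisfies*
$$B\ln2\ \ge\ I(M;S)\ \ge\ N\big(\lambda(\alpha-R_N(\mathcal F))-\Lambda\big).$$

*Proof.* Choose $\varphi_m$ for each decoder $f_m$, and put $g_m=T_\rho f_m-\varphi_m$. Averaging over the query gives
$$\alpha\le\mathbb E\frac1N\sum_jy_jT_\rho f_M(x_j)\le R_N(\mathcal F)+\mathbb E\frac1N\sum_jy_jg_M(x_j).$$
Let $M'$ have the law of $M$ and be independent of $S$. Since the pairs are independent, $\mathbb E\exp(\lambda\sum_jy_jg_{M'}(x_j))\le e^{N\Lambda}$. Apply the Donsker–Varadhan inequality to the laws of $(M,S)$ and $(M',S)$. It gives
$$\lambda\,\mathbb E\sum_jy_jg_M(x_j)\le I(M;S)+N\Lambda.$$
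Combine the two displays and use $I(M;S)\le H(M)\le B\ln 2$. ∎

Subtracting only constants leads to the familiar order $N/\rho^2$. Our main technical result says that subtracting a function of a few low-degree polynomials replaces $\rho$ by $\rho^r$.

**Theorem 3.** *Fix $\rho\in(0,1)$, an integer $r\ge1$, and $\lambda,\varepsilon>0$. There is a finite set $\Psi$ of Lipschitz functions $\psi:\mathbb R^{m(\psi)}\to[-1,1]$ with the following property. For every $d$ and every $f:\mathbb R^d\to[-1,1]$, there are $\psi\in\Psi$ and polynomials $p_1,\dots,p_{m(\psi)}$, of degree less than $r$ and $L^2$ norm at most one, such that*
$$\ln\mathbb E\cosh\Big(\lambda\big(T_\rho f-\psi(p_1,\dots,p_{m(\psi)})\big)\Big)\le\Lambda_{\rho^r}(\lambda)+\varepsilon.$$

The proof is in Appendix D. The set $\Psi$ does not depend on $d$, so the subtracted function has only $O(d^{r-1})$ free parameters.

**Theorem 4.** *Fix $\rho,\alpha\in(0,1)$ and an integer $r\ge1$. If $N/d^{r-1}\to\infty$, every memory with advantage at least $\alpha$ satisfies*
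$$B\ln2\ge I(M;S)\ge\big(C(\rho^r,\alpha)-o(1)\big)N.$$

*Proof.* Fix $\lambda,\varepsilon>0$, and let $\mathcal F$ contain all functions $\psi(p_1,\dots,p_{m(\psi)})$ allowed in Theorem 3. Polynomials of degree less than $r$ form a space of dimension $D=\binom{d+r-1}{r-1}=O(d^{r-1})$. By (2) and (3) in Appendix B,
$$R_N(\mathcal F)\le\sum_{\psi\in\Psi}\Big(\sqrt2\,\mathrm{Lip}(\psi)\,m(\psi)\sqrt{D/N}+N^{-1/2}\Big)\longrightarrow0.$$
Lemma 1 gives $\liminf I(M;S)/N\ge\lambda\alpha-\Lambda_{\rho^r}(\lambda)-\varepsilon$. Let $\varepsilon\to0$ and take the supremum over $\lambda$. ∎

## 5 Keys of Low Dimension

Attention can distinguish $N$ nearly orthogonal keys in logarithmic dimension [1]. This gives a simple memory that can be written in one pass.

**Proposition 5.** *Let $d'=\lceil16\rho^{-2}\ln N\rceil\le d$. Storing each value and the signs of the first $d'$ coordinates of its key takes $N(d'+1)$ bits and achieves advantage $1-o(1)$ as $N\to\infty$.*

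The next result shows that, in such dimensions, this cache can be compressed by at most a constant factor. It also allows $\rho$ to tend to zero. Both proofs are in Appendix E.

**Theorem 6.** *Fix $\alpha,\rho_0\in(0,1)$. Let $N\to\infty$, with $d$ and $\rho\in(0,\rho_0]$ depending on $N$. Suppose $L=\max(\rho^2d,\ln N)$ satisfies $L=N^{o(1)}$. Then*
$$B^*=\Omega\Big(\frac{N\ln N}{\rho^2\ln(8L/\ln N)}\Big).$$
*In particular, if $16\le\rho^2d/\ln N=O(1)$, then $B^*=\Theta(Nd)$.*

**Corollary 7.** *For fixed $\rho,\alpha\in(0,1)$, we have $B^*=O(N)$ if and only if $\liminf_{N\to\infty}\ln d/\ln N>0$.*

*Proof.* If the limit inferior is positive, apply Theorem 2 with a large fixed $r$. Otherwise $d=N^{o(1)}$ along a subsequence, and Theorem 6 gives $B^*/N\to\infty$ along it. ∎

**Discussion.** The nearest neighbor lower bound in [1] forces a recurrent state to hold the $\Omega(N)$ bits of the labels. Theorem 6 shows that with noisy queries in logarithmic dimension, the state must be comparable in size to the whole cache. This holds on average over random data and for any fixed accuracy above chance.

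## 6 Discussion and Final Remarks

Two common designs for associative memory are optimal in different regimes. In polynomial dimension, the best memory superposes all pairs in one polynomial. In logarithmic dimension, keeping a separate entry for each pair is optimal up to a constant factor. It is natural to ask whether the better of these two designs is nearly optimal in every dimension.

**Limitations.** At the critical scalings $N\asymp d^r$, we only place the cost between the two neighboring steps. Between logarithmic and polynomial dimension our bounds do not match. For fixed $\rho$ and polylogarithmic $d\ge d'$, the gap is a factor $O(\log\log N)$. Theorem 3 is proved by compactness, so Theorem 1 comes with no rate of convergence. The encoder in Theorem 2 takes exponential time and sees all pairs at once. For one-pass recurrent models, the exact constant is therefore established only as a lower bound. All results concern Gaussian keys and binary values.

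## A Clarifications

**(1)** *Why is it not enough to remove the low-degree part of the decoder?*

The remainder then has $L^2$ norm at most $\rho^r$, but it can be large on rare inputs. An encoder with $b$ bits per pair can exploit events of probability about $2^{-b}$. Truncation therefore gives a bound linear in $r$, as in Theorem 6. For the exponential bound we also remove *nonlinear functions* of low-degree polynomials. These have high-degree components but few parameters.

**(2)** *Does exponential growth in $r$ contradict Proposition 5?*

No. Theorem 1 fixes $r$ and $\rho$ before letting $N$ grow. If $r$ grows with $N$, the cache caps the cost at $O(\rho^{-2}\log N)$ bits per pair.

## B Preliminaries

We use the Donsker–Varadhan inequality $\mathbb E_PW\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^W$ and the following published facts. We write $\mathrm{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$.

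**Fact 1** (Hermite expansion and hypercontractivity [24]). The space $L^2(\gamma_d)$ is the orthogonal sum of the spaces $H_k$ spanned by Hermite polynomials of total degree $k$, and $\dim H_k=\binom{d+k-1}k$. The operator $T_\rho$ acts on $H_k$ as multiplication by $\rho^k$. For $0<s\le1$, we have $\|T_sh\|_{1+s^{-2}}\le\|h\|_2$. A polynomial $p$ of degree at most $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$.

**Fact 2** (Borell [20]; see [24, Ch. 11]). Let $h_1,h_2:\mathbb R^m\to[0,1]$, and let $h_i^*$ be the indicator of a halfspace $\{t_1\ge\theta_i\}$ with the same mean as $h_i$. Then $\mathbb E[h_1T_\sigma h_2]\le\mathbb E[h_1^*T_\sigma h_2^*]$ for $\sigma\in(0,1)$.

**Fact 3** ([21, Chs. 2, 5, 6]). Each element of $H_k$ is a multiple Wiener integral $I_k(A)$ of a symmetric $k$-tensor $A$, with $\|I_k(A)\|_2^2=k!\|A\|_F^2$. For symmetric tensors $V,W$ of orders $a,k-a$,
$$\mathbb E[I_k(A)I_a(V)I_{k-a}(W)]=k!\langle A,V\otimes W\rangle.$$
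Let $A^{(a)}$ denote $A$ viewed as a $d^a\times d^{k-a}$ matrix. In the next two statements the degrees are fixed and the dimension may vary.

- (Nualart–Peccati.) If $\|I_k(A_n)\|_2=1$ and $\|(A_n^{(a)})^\top A_n^{(a)}\|_F\to0$ for all $0<a<k$, then $I_k(A_n)$ converges in law to $\gamma_1$.
- (Peccati–Tudor.) Consider random vectors of fixed length whose $i$th coordinates lie in $H_{k_i}$, with $k_i\ge1$. If each coordinate converges in law to a Gaussian and the covariance matrices converge, then the vectors converge in law to the centered Gaussian with the limiting covariance.

**Fact 4** (Maurer [22]). For a class $\mathcal P$ of maps into $\mathbb R^m$, a Lipschitz function $\psi$, fixed points $x_j$, and independent uniform signs $y_j,y_{ji}$,
$$\mathbb E\sup_{p\in\mathcal P}\sum_jy_j\psi(p(x_j))\le\sqrt2\,\mathrm{Lip}(\psi)\,\mathbb E\sup_{p\in\mathcal P}\sum_{j,i}y_{ji}p_i(x_j).$$

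**Two consequences.** Let $(\chi_a)$ be finitely many orthonormal functions and $(w_a)$ fixed weights. Let $\mathcal F$ consist of the functions $\psi(p_1,\dots,p_m)$, where each $p_i$ has the form $\sum_ac_aw_a\chi_a$ with $\|c\|_2\le1$. Fact 4 and Cauchy–Schwarz give
$$R_N(\mathcal F)\le\sqrt2\,\mathrm{Lip}(\psi)\,m\Big(\frac1N\sum_aw_a^2\Big)^{1/2}.\tag{2}$$
For finitely many nonempty classes of $[-1,1]$-valued functions,
$$R_N\Big(\bigcup_i\mathcal F_i\Big)\le\sum_i\big(R_N(\mathcal F_i)+N^{-1/2}\big).\tag{3}$$
Indeed, the largest of the suprema is at most the sum of their positive parts. Comparing with one fixed member of each class shows that each negative part has mean at most $N^{-1/2}$.

**Proof of (1).** The function $u_\sigma$ is odd and has squared Lipschitz constant $\ell^2=2\sigma^2/(\pi(1-\sigma^2))$. Gaussian concentration gives $\Lambda_\sigma(\lambda)\le\lambda^2\ell^2/2$, so $C\ge\alpha^2/(2\ell^2)$. For the upper bound, take $t=\Phi^{-1}((1+\alpha)/2)/\sigma$. Then $\mathbb Eu_\sigma(g+t)=2\Phi(\sigma t)-1=\alpha$, and Donsker–Varadhan gives $\lambda\alpha-\Lambda_\sigma(\lambda)\le t^2/2$. ∎

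In particular, $C(\sigma,\cdot)$ is finite and convex on $(0,1)$, hence continuous there.

## C Polynomial Memories

*Proof of Theorem 2.* Put $\sigma=\rho^r$ and $D=\binom dr$, so that $N=o(D)$ and $d\to\infty$. Define
$$v(x)=D^{-1/2}\Big(\prod_{i\in A}x(i)\Big)_{A\subseteq[d],\,|A|=r},\qquad\eta=v(z)-\sigma v(x_J).$$
Then $\mathbb E[v(x)v(x)^\top]=I/D$ and $\mathbb E[\eta\mid x_J]=0$. Consequently $\mathbb E[\eta\eta^\top]=(1-\sigma^2)I/D$. Every decoder will have the form $z\mapsto\mathrm{sgn}\langle w,v(z)\rangle$.

If $\eta,\eta'$ come from two conditionally independent queries to the same key, then
$$\mathbb E(\|v(x)\|^2-1)^2=O(1/d),\qquad\mathbb E\langle\eta,\eta'\rangle^2=O(1/d).\tag{4}$$
To see this, write each quantity being squared as an average over $A$. The terms are centered, have second moments bounded in terms of $r$, and are independent for disjoint sets $A$. Two random $r$-sets intersect with probability at most $r^2/d$.

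**Orthonormal addresses.** Let $V$ have rows $v(x_j)$, and let $K=VV^\top$. Each off-diagonal entry of $K$ has second moment $1/D$. With (4), this gives $\mathbb E\|K-I\|_F^2=O(N/d+N^2/D)=o(N)$.

Take a polar decomposition $V=K^{1/2}O$, where $O$ has orthonormal rows $e_1,\dots,e_N$ determined by the keys. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$, we have $\|V-O\|_F\le\|K-I\|_F$. Hence
$$\mathbb E\|v(x_J)-e_J\|^2=o(1).$$

Let $\Pi$ be the projection onto the span of the $e_j$, and let $\Sigma=\mathbb E[\eta\eta^\top\mid x_1,\dots,x_N]$. Then $\mathbb E\|\Sigma\|_F^2=\mathbb E\langle\eta,\eta'\rangle^2$, where the two queries now have independent indices. Distinct indices contribute at most $1/D$. Equal indices contribute $O(1/(Nd))$ by (4). Therefore
$$\mathbb E\|\Pi\eta\|^2=\mathbb E\,\mathrm{tr}(\Pi\Sigma)\le\sqrt N\,\mathbb E\|\Sigma\|_F=o(1).$$
The last two displays give
$$\Pi v(z)=\sigma e_J+a,\qquad\mathbb E\|a\|^2=o(1).\tag{5}$$

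**Choosing the coefficients.** Fix $\alpha'\in(\alpha,1)$. On $[0,\infty)$, the derivative $\Lambda_\sigma'$ increases continuously from $0$ towards $1$. Choose $\lambda$ with $\Lambda_\sigma'(\lambda)=\alpha'$, and put $C'=C(\sigma,\alpha')=\lambda\alpha'-\Lambda_\sigma(\lambda)$.

Draw $t_1,\dots,t_N$ independently with density $\exp(\lambda u_\sigma(t)-\Lambda_\sigma(\lambda))$ relative to $\gamma_1$. Thus $\mathbb Eu_\sigma(t_j)=\alpha'$. With an independent $w_0\sim\gamma_D$, set
$$w=\sum_jy_jt_je_j+(I-\Pi)w_0.$$
By (5),
$$y_J\langle w,v(z)\rangle=\sigma t_J+y_J\sum_jy_jt_j\langle e_j,a\rangle+\|(I-\Pi)v(z)\|\,g,$$
where $g$ is a standard Gaussian independent of $S,J,z$ and the $t_j$.

The vectors $e_j$ and $a$ are independent of the values and of the $t_j$. So the middle term has second moment $\mathbb E[t_1^2]\,\mathbb E\|a\|^2=o(1)$. By (4) and (5), $\|(I-\Pi)v(z)\|^2\to1-\sigma^2$ in probability. The score thus converges in law to $\sigma t_1+\sqrt{1-\sigma^2}\,g$, which has no atom at zero. The advantage converges to $\mathbb Eu_\sigma(t_1)=\alpha'$.

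**Storing the coefficients.** We use a standard rejection sampling argument (compare [23]). Given $S$, the density of $w$ relative to $\gamma_D$ is
$$\ell_S(w)=\exp\sum_j\big(\lambda u_\sigma(y_j\langle w,e_j\rangle)-\Lambda_\sigma(\lambda)\big).$$
Fix $\delta>0$ and put $\Gamma=e^{N(C'+\delta)}$. The number $Z=\int\min(\ell_S,\Gamma)\,d\gamma_D$ does not depend on $S$. The law of large numbers for $u_\sigma(t_j)$ shows that $Z\to1$.

Let the encoder and decoder share $2^B$ independent samples from $\gamma_D$, where $B=\lceil N(C'+2\delta)/\ln2\rceil$. The encoder accepts each sample $W$ with probability $\min(1,\ell_S(W)/\Gamma)$. It stores the index of the first accepted sample, or an arbitrary index if there is none.

Each trial succeeds with probability $Z/\Gamma$, so some trial succeeds with probability $1-o(1)$. The accepted sample has density $\min(\ell_S,\Gamma)/Z$, which is within total variation distance $1-Z$ of $\ell_S$. The advantage is therefore $\alpha'-o(1)$, which exceeds $\alpha$ for large $N$. Fix the randomness, and then let $\delta\downarrow0$ and $\alpha'\downarrow\alpha$. ∎

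## D Structure of Smoothed Decoders

### D.1 Nearly Gaussian Features

**Lemma 2** (after [18]). *Let $h_n$ be polynomials on $\mathbb R^{d_n}$, of degree at most a fixed $k_0$, with $\|h_n\|_2\le1$. For every $\delta>0$, there are a polynomial $Q$ in some number $m$ of variables, degrees $k_1,\dots,k_m\ge1$, and tuples $P_n=(P_{n,1},\dots,P_{n,m})$ of unit-norm elements $P_{n,i}\in H_{k_i}$, such that along a subsequence:*

1. *$\limsup\|h_n-Q(P_n)\|_2\le\delta$.*
2. *For every $\tau\in(0,1)$ and $\tau$-correlated $x,z$, the pairs $(P_{n,i}(x),P_{n,i}(z))$ converge jointly in law to independent pairs of standard Gaussians with correlations $\tau^{k_i}$.*

*Proof.* Fix a nonprincipal ultrafilter on the indices $n$. Let $\mathcal H_k$ be the Hilbert space ultraproduct of the spaces $H_k$ on $\mathbb R^{d_n}$. Its elements are norm-bounded sequences modulo null sequences, and its inner product is the ultralimit of the inner products. Put $\mathcal H_{\le k}=\bigoplus_{i\le k}\mathcal H_i$. By Fact 1 and Hölder's inequality, pointwise multiplication is a continuous bilinear map $\mathcal H_{\le a}\times\mathcal H_{\le b}\to\mathcal H_{\le a+b}$.

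**Primitive elements generate everything.** For $k\ge1$, call $P\in\mathcal H_k$ *primitive* if it is orthogonal to every product $GG'$ with $G\in\mathcal H_a$, $G'\in\mathcal H_{k-a}$ and $0<a<k$. Let $\mathcal A_k$ be the closed span of products of primitive elements whose degrees sum to at most $k$, including the empty product.

We claim that $\mathcal A_k=\mathcal H_{\le k}$. This holds for $k=0$. Assume it for all smaller degrees. Then $\mathcal A_k$ contains $\mathcal H_{\le k-1}$. By continuity of multiplication, it also contains all the products $GG'$ above. Any element of $\mathcal H_{\le k}$ orthogonal to $\mathcal A_k$ therefore lies in $\mathcal H_k$ and is primitive. It then belongs to $\mathcal A_k$, so it is zero. This proves the claim.

Hence $(h_n)$ is within $\delta$ of a polynomial $Q$ in finitely many primitive elements. The primitive elements of each degree form a subspace, so we may take these elements to be orthonormal. Choose unit-norm representatives $P_{n,i}$.

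**Primitive elements are Gaussian.** Fix $i$, put $k=k_i$, and write $P_{n,i}=I_k(A_n)$. For $0<a<k$, let $V_n,W_n$ be top unit singular vectors of $A_n^{(a)}$. They are symmetric tensors, because the rows and columns of this matrix are. By Fact 3,
$$k!\,\|A_n^{(a)}\|_{\mathrm{op}}=\mathbb E[P_{n,i}\,I_a(V_n)I_{k-a}(W_n)].$$
The right side has ultralimit zero by primitivity. So does $\|(A_n^{(a)})^\top A_n^{(a)}\|_F\le\|A_n^{(a)}\|_{\mathrm{op}}\|A_n\|_F$.

Pass to a subsequence on which these finitely many norms, the inner products $\langle P_{n,i},P_{n,j}\rangle$, and $\|h_n-Q(P_n)\|_2$ all converge to their ultralimits. This gives (1) of the lemma. By Nualart–Peccati, each $P_{n,i}$ converges in law to $\gamma_1$.

Write $z=\tau x+\sqrt{1-\tau^2}\,\xi$. As functions of $(x,\xi)$, both $P_{n,i}(x)$ and $P_{n,i}(z)$ lie in $H_{k_i}$, since that space is invariant under rotations. Moreover,
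$$\mathbb E[P_{n,i}(x)P_{n,j}(z)]=\tau^{k_j}\langle P_{n,i},P_{n,j}\rangle\to\tau^{k_i}\mathbf 1[i=j].$$
Peccati–Tudor now gives (2) of the lemma. ∎

### D.2 An Extremal Inequality

**Lemma 3.** *For $G:\mathbb R^m\to[-1,1]$, $\sigma\in(0,1)$ and $\lambda>0$,*
$$\mathbb Ee^{\lambda T_\sigma G}\cdot\mathbb Ee^{-\lambda T_\sigma G}\le e^{2\Lambda_\sigma(\lambda)}.$$

*Proof.* If $G$ is almost surely constant, the left side is $1$, while $\Lambda_\sigma\ge0$ by Jensen's inequality. Otherwise, put $h=(1+G)/2$, and let $h^*=\mathbf 1[t_1\ge\theta]$ have the same mean. For every real $b$, Fact 2 gives
$$\mathbb E(T_\sigma h-b)_+=\sup_{0\le h_1\le1}\mathbb E[h_1(T_\sigma h-b)]\le\mathbb E(T_\sigma h^*-b)_+.$$
The means are equal, so $T_\sigma h^*$ dominates $T_\sigma h$ in the convex order. Replacing $G$ by $\mathrm{sgn}(t_1-\theta)$ can therefore only increase each of the two factors.

Put $c=\sigma/\sqrt{1-\sigma^2}$, $\theta'=\theta/\sqrt{1-\sigma^2}$ and $w(t)=2\Phi(ct-\theta')-1$. For independent $g,g'\sim\gamma_1$, the product after this replacement is
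$$\mathbb Ee^{\lambda(w(g)-w(g'))}=\mathbb E\cosh\big(\lambda|w(g)-w(g')|\big).$$
Here $|w(g)-w(g')|$ is twice the Gaussian measure of an interval with length $c|g-g'|$ and center $c(g+g')/2-\theta'$.

Condition on $g-g'$, which is independent of $g+g'$. The integrand is then an even function of the center, nonincreasing in its absolute value. Its superlevel sets are symmetric intervals, and a Gaussian gives such an interval the most mass when its mean is zero. The expectation is thus largest at $\theta'=0$. There $w=u_\sigma$ is odd, and the product equals $e^{2\Lambda_\sigma(\lambda)}$. ∎

### D.3 Proof of Theorem 3

Fix a list $\psi_1,\psi_2,\dots$ of Lipschitz functions into $[-1,1]$ such that, for every $m\ge0$, each continuous map $\mathbb R^m\to[-1,1]$ is a locally uniform limit of functions on the list. Functions on $\mathbb R^0$ are constants.

Suppose the theorem is false. Then for every $n$ there is $f_n:\mathbb R^{d_n}\to[-1,1]$ for which the conclusion fails with $\Psi=\{\psi_1,\dots,\psi_n\}$.

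By continuity, choose $\tau\in(\rho,1)$ so that $\sigma=\tau^r$ satisfies $\Lambda_\sigma(\lambda)<\Lambda_{\rho^r}(\lambda)+\varepsilon$. Then choose $\delta>0$ with
$$e^{\Lambda_\sigma(\lambda)}+\delta+2\delta\lambda e^{2\lambda}<e^{\Lambda_{\rho^r}(\lambda)+\varepsilon}.\tag{6}$$

**Reduction to finitely many features.** Choose $k_0$ with $(\rho/\tau)^{k_0}\le\delta$. The function $T_{\rho/\tau}f_n$ takes values in $[-1,1]$ and is within $\delta$ in $L^2$ of its Hermite truncation at degree $k_0$. Apply Lemma 2 to these truncations, pass to its subsequence, and let $F=\mathrm{clip}\circ Q$. Then
$$\limsup\|T_{\rho/\tau}f_n-F(P_n)\|_2\le2\delta.$$

Let $U$ be the operator on functions on $\mathbb R^m$ that applies $T_{\tau^{k_i}}$ in coordinate $i$. It is self-adjoint, and both $F$ and $UF$ are bounded and continuous. Apply part (2) of Lemma 2 at correlations $\tau^2$ and $\tau$ to get
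$$\begin{aligned}\|T_\tau[F(P_n)]-(UF)(P_n)\|_2^2&=\langle F(P_n),T_{\tau^2}[F(P_n)]\rangle-2\langle(UF)(P_n),T_\tau[F(P_n)]\rangle+\|(UF)(P_n)\|_2^2\\&\longrightarrow\langle F,U^2F\rangle-2\|UF\|_2^2+\|UF\|_2^2=0.\end{aligned}$$
Since $T_\rho=T_\tau T_{\rho/\tau}$ and $T_\tau$ is a contraction,
$$\limsup\|T_\rho f_n-(UF)(P_n)\|_2\le2\delta.\tag{7}$$

**Splitting at degree $r$.** Write a point of $\mathbb R^m$ as $(s,t)$, where $s$ contains the coordinates with $k_i<r$. On each coordinate of $t$, we have $T_{\tau^{k_i}}=T_\sigma T_{\tau^{k_i-r}}$. So for every fixed $s$, there is a $[-1,1]$-valued function $G_s$ with $(UF)(s,\cdot)=T_\sigma G_s$. Define
$$a_\pm(s)=\mathbb E_te^{\pm\lambda(UF)(s,t)},\qquad\psi(s)=\frac1{2\lambda}\ln\frac{a_+(s)}{a_-(s)}.$$
The function $\psi$ is continuous and takes values in $[-1,1]$. By Lemma 3,
$$\mathbb E_t\cosh\big(\lambda((UF)(s,t)-\psi(s))\big)=\sqrt{a_+(s)a_-(s)}\le e^{\Lambda_\sigma(\lambda)}.$$
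By dominated convergence, some $\psi_l$ on the list satisfies
$$\mathbb E_{s,t}\cosh\big(\lambda((UF)(s,t)-\psi_l(s))\big)\le e^{\Lambda_\sigma(\lambda)}+\delta.\tag{8}$$

**Returning to $f_n$.** Let $P_n^{<r}$ consist of the features of degree below $r$. The tuples $P_n$ converge in law to $\gamma_m$, and $\cosh(\lambda\,\cdot)$ is $\lambda e^{2\lambda}$-Lipschitz on $[-2,2]$. Thus (7) and (8) give
$$\limsup\mathbb E\cosh\big(\lambda(T_\rho f_n-\psi_l(P_n^{<r}))\big)\le e^{\Lambda_\sigma(\lambda)}+\delta+2\delta\lambda e^{2\lambda}.$$
By (6), the conclusion of the theorem holds for $f_n$ with $\psi_l$, for some $n\ge l$. This contradicts the choice of $f_n$. ∎

## E Proofs for Low Dimension

*Proof of Proposition 5.* Let $s_j\in\{-1,1\}^{d'}$ be the stored signs, and let $z'$ consist of the first $d'$ coordinates of the query. Return the value whose score $\langle s_j,z'\rangle$ is largest.

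The score of $J$ has mean $\mu=\rho d'\sqrt{2/\pi}$ and variance at most $d'$. By Chebyshev's inequality, it exceeds $\mu/2$ except with probability at most $2\pi/(\rho^2d')=o(1)$. Every other score is a centered Gaussian of variance $d'$. The probability that any of them reaches $\mu/2$ is at most
$$Ne^{-\rho^2d'/(4\pi)}\le N^{1-4/\pi}=o(1).\qquad∎$$

*Proof of Theorem 6.* Put
$$\theta=\frac{\ln N}{8L},\qquad k=\Big\lfloor\frac{\ln N}{4\ln(1/\theta)}\Big\rfloor.$$
Then $\theta\le1/8$, and $k\to\infty$ because $L=N^{o(1)}$. Let $\mathcal F$ consist of the functions $\mathrm{clip}(T_\rho p)$ with $\deg p\le k$ and $\|p\|_2\le1$. By Fact 1,
$$\sum_{i\le k}\rho^{2i}\dim H_i\le\theta^{-k}(1-\theta\rho^2)^{-d}\le\theta^{-k}e^{2\theta L}\le\sqrt N.$$
Inequality (2), applied to the Hermite basis, gives $R_N(\mathcal F)\le\sqrt2N^{-1/4}$.

Given $f:\mathbb R^d\to[-1,1]$, let $p$ be its Hermite truncation at degree $k$, and put $\varphi=\mathrm{clip}(T_\rho p)\in\mathcal F$. Since $T_\rho f$ takes values in $[-1,1]$,
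$$|T_\rho f-\varphi|\le\min\big(2,|T_\rho(f-p)|\big).$$
With $q=1+\rho_0^2/\rho^2$, hypercontractivity gives
$$\|T_\rho(f-p)\|_q\le\|T_{\rho_0}(f-p)\|_2\le\rho_0^k.$$
By Markov's inequality, $|T_\rho f-\varphi|>\alpha/2$ has probability at most $e^{-2\lambda}$, where
$$\lambda=\frac q2\Big(k\ln\frac1{\rho_0}-\ln\frac2\alpha\Big)=\Omega(k/\rho^2).$$
Hence $\mathbb E\cosh(\lambda(T_\rho f-\varphi))\le e^{\lambda\alpha/2}+1\le2e^{\lambda\alpha/2}$. Lemma 1 now yields
$$\frac{B\ln2}N\ge\lambda\Big(\frac\alpha2-\sqrt2N^{-1/4}\Big)-\ln2=\Omega(k/\rho^2).$$
This is the stated lower bound. When $16\le\rho^2d/\ln N=O(1)$, it is $\Omega(Nd)$ bits in total, and Proposition 5 gives the matching upper bound. ∎
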